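# Co-Learning Without Domain Knowledge: The Price of Pooling Similar but Non-Identical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Co-learning pools $k$ systems with $n$ observations each. It serves every individual system well when all demands are rescaled copies of one random variable. We determine what pooling costs when this premise is neither exact nor trusted. Systems are drawn independently from an arbitrary population of positive demand distributions that obey a known moment bound, and profit is Lipschitz and concave in the decision. A system's *harm* is the expected profit it loses relative to deciding alone, with no offset for the gains of others. We construct one procedure that keeps the average harm below a tolerance $\epsilon$ at every population. Suppose the population lies within distance $\rho$ of a mixture of $r$ unknown scale families, and $n\ge 2r+2$. Then the procedure matches, up to any prescribed error, the gain of an oracle that knows the mixture and must benefit every member of those families, once $\epsilon$ exceeds a constant multiple of

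$$\rho^{\,2\lfloor n/(2r+2)\rfloor}+k^{-1/2}.$$

The constant depends on the mixture and on the error. This order is exact in the worst case. For newsvendor systems with $n\ge2$ that would otherwise use sample average approximation, there are mixtures near which earning even a small fixed share of the oracle's gain forces harm of this order at some population. For $n\le 2r+1$, that harm does not vanish as $k$ grows. In particular, four observations per system suffice to reach the parametric Operational Data Analytics (ODA) solution safely without assuming a common scale family, and three do not. The results concern statistical limits, not computational efficiency.

**Keywords:** Operational Data Analytics; Co-Learning; Data Pooling; Negative Transfer; Small Sample

## 1 Introduction

A retailer that launches a product in many regions must set each stocking level from a handful of local sales figures. Pooling the regions can raise total profit. A regional manager, however, wants to know whether the pooled rule is better for her own region, and an average over all regions does not tell her.

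Feng et al. (2026) answer this concern with *co-learning*. If each demand has the form $\theta Z$ for a common $Z$, then all systems rank scale-equivariant rules in the same order. Optimizing the pooled profit therefore optimizes each system's profit. The guarantee rests on domain knowledge, since the firm must be sure that the shapes agree exactly. Those authors leave open how to treat other relations among systems, how to measure similarity between non-identical families, and how the benefit of pooling such families trades off against the bias.

These questions are hard because $n$ is small. Five observations cannot tell us whether a particular region has the common shape. Adding regions does not obviously help, because very different populations can generate exactly the same data.

We show that the firm can nonetheless bound the damage to the atypical regions without finding them. Our procedure selects a decision rule together with two statistics, which we call *certificates*. Whatever a system's demand distribution, the first understates its gain in expectation and the second overstates its harm. Averaging the certificates across systems validates the rule. We obtain three results.

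1. The procedure meets its harm tolerance at every population and every $k$. For a fixed tolerance, as $k$ grows, it secures the largest gain that any equally safe procedure using the same class of rules can guarantee (Theorem 1).

2. Near a mixture of $r$ scale families, with $n\ge2r+2$, a tolerance of order $\rho^{2\lfloor n/(2r+2)\rfloor}+k^{-1/2}$ suffices to come within any fixed error of the oracle's gain (Theorem 2). The procedure is not told $r$, $\rho$, the shapes, or the distribution of the scales. The same holds when systems differ by shifts after an unknown increasing transformation of demand that is Lipschitz in log demand.

3. For newsvendor systems with $n\ge2$ whose stand-alone rule is an order statistic, no procedure improves this order in the worst case, even if it is tailored to the mixture (Theorem 3).

The two kinds of data thus play different roles. More systems reduce only the term $k^{-1/2}$. The cost of heterogeneity falls in steps, by a factor of order $\rho^2$ for every $2r+2$ additional observations per system.

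Section 2 reviews related work, and Section 3 formulates the problem. Section 4 develops the procedure. Section 5 analyzes it near a mixture of families, and Section 6 gives the matching lower bound. Section 7 concludes. All proofs are in the Appendix.

## 2 Literature Review

### 2.1 Operational Data Analytics

Liyanage and Shanthikumar (2005), Chu et al. (2008) and Feng and Shanthikumar (2023) derive the best equivariant decision when demand is known up to scale. Feng et al. (2026) learn such decisions from related systems of a common unknown shape. We keep their division into a data-integration model and a validating model, but assume no relation among the systems.

### 2.2 Data Pooling and Negative Transfer

Gupta and Kallus (2022) and Ignatiadis et al. (2023) pool many small problems under weak assumptions. Their guarantees concern aggregate performance, in which gains offset losses. The aim of limiting the damage to individual units goes back to Efron and Morris (1972), who assume a normal likelihood. Duan and Wang (2023) give task-level error bounds under unknown relatedness, and Hanneke and Xu (2026) and Chakraborty and Maity (2026) study the limits of adapting to it. Our focus is different: we hold $n$ fixed and measure each system against the exact expected profit of its stand-alone rule.

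### 2.3 Mixtures with Grouped Observations

Kotlarski (1967) shows how repeated measurements identify an additive model that is assumed to hold. Vandermeulen and Scott (2019) prove that a mixture of $j$ distributions is determined among finite mixtures by $2j$ observations per group, and by four if its components are linearly independent. Their counterexamples lie on a segment of distributions, a device we also use.

Newman (2026a) proves that four jointly Gaussian coordinates force an infinite exchangeable sequence to be Gaussian, by showing that a certain defect has zero mean square. Zheng and Zhou (2026) reduce four to two in that case. Newman (2026b) studies uniqueness among all mixing laws more generally, with applications that include Gaussian scale families.

The idea of squaring an identity comes from this literature. We claim no priority for the qualitative uniqueness statement in Proposition 1 or for its application to a single family. Our contributions are the identities of degree $r+1$ for $r$ arbitrary families, a decision procedure that uses them without knowing them, and the matching bounds on harm.

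## 3 The Problem

A system that chooses $y\ge0$ and faces demand $x$ earns $\psi(y,x)$.

**Assumption 1 (Profit Function)** *The function $\psi$ is Lipschitz on $\mathbb R_+^2$ and concave in $y$, and $\sup_y\psi(y,0)<\infty$.*

The running example is the newsvendor, with $\psi(y,x)=p\min\{y,x\}-cy$ and $0<c<p$.

**Assumption 2 (Demand)** *For known constants $\alpha\in(0,1]$ and $B\ge20$, every demand distribution belongs to*

$$\mathcal F=\Big\{F\text{ on }(0,\infty):\int(x^2+x^{-\alpha})\,dF\le B\Big\}.$$

Both assumptions hold throughout. A *test function* is a bounded function $f:(0,\infty)\to\mathbb C$ that is Lipschitz in $\log x$. Let $d(F,F')$ be the supremum of $|\int f\,d(F-F')|$ over real test functions whose bound and Lipschitz constant are at most one. This distance metrizes weak convergence. The space $(\mathcal F,d)$ is tight and closed, and hence compact.

A *population* $G$ is any probability measure on $\mathcal F$. Each system independently draws its distribution from $G$ and then generates $n$ i.i.d. demands. Its sample therefore has law $P_G=\int F^{\otimes n}dG$. We write $G'\sim G$ when $P_{G'}=P_G$. No number of systems can distinguish two such populations.

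### 3.1 Gain and Harm

An operational statistic, or *rule*, is a measurable map $y:(0,\infty)^n\to\mathbb R_+$. It is *regular* if it is continuous and grows at most linearly. A system that decides alone uses a regular *candidate* rule $y^c$. An example is sample average approximation (SAA), which for the newsvendor is an order statistic. Switching to $y$ yields

$$g_y(F)=\mathsf E\big[\psi(y(\boldsymbol X),X_0)-\psi(y^c(\boldsymbol X),X_0)\big],$$

where $X_0$ and the entries of $\boldsymbol X=(X_1,\dots,X_n)$ are i.i.d. from $F$. The assumptions give a constant $\bar g>0$ with $g_y\le\bar g$ for every rule. For regular $y$, uniform integrability makes $g_y$ continuous on $\mathcal F$. With $g^-=\max\{-g,0\}$, define

$$\mathrm{Gain}(y,G)=\int g_y\,dG,\qquad \mathrm{Harm}(y,G)=\int g_y^-\,dG .$$

A *procedure* is a measurable, possibly randomized, map from the samples $\boldsymbol X_1,\dots,\boldsymbol X_k$ of $k$ systems to a rule $\hat y$ for one further system. This covers simultaneous decisions for $k+1$ systems, because each system may treat the others as its training data. A procedure is **$\epsilon$-safe** if

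$$\mathsf E\,\mathrm{Harm}(\hat y,G)\le\epsilon\quad\text{for every population }G.$$

Here and below, the data are generated by the population being evaluated.

The *data-integration model* $\mathcal D$ is any convex set of regular rules that contains $y^c$. It may consist of all regular rules. It may also be the class $\mathcal H$ of regular rules that are homogeneous, meaning $y(\theta\boldsymbol x)=\theta y(\boldsymbol x)$ for $\theta>0$.

### 3.2 Benchmark: An Oracle with Domain Knowledge

A *link* is a strictly increasing function $T:(0,\infty)\to\mathbb R$ that is Lipschitz in $\log x$. Take a link and $r$ distributions in $\mathcal F$. Let $S$ be the set of all $F\in\mathcal F$ under which the law of $T(X)$ is a translate of its law under one of those $r$ distributions. We call $S$ an **$r$-family structure**.

The link $T=\log$ gives $r$ scale families, and $r=1$ is then the common-shape model of Feng et al. (2026). A link that equals $x$ on $(0,x_0]$ covers shift families with demands bounded by $x_0$.

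Let $G_0$ be any population on $S$. An oracle that knows $S$ and $G_0$, and must benefit every member of $S$, earns

$$V^*(G_0,S)=\sup\{\mathrm{Gain}(y,G_0):\ y\in\mathcal D,\ g_y>0\text{ on }S\},$$

where $\sup\emptyset=0$. For the newsvendor with one scale family and $\mathcal D=\mathcal H$, this is the gain of the parametric ODA solution (see the proof of Corollary 1).

To describe similar but non-identical systems, we say that $G$ is **$\rho$-close** to $G_0$ if draws $F$ from $G$ and $F'$ from $G_0$ can be coupled so that $d(F,F')\le\rho$ almost surely. Under such a $G$, every system may have its own shape.

## 4 Certified Co-Learning

### 4.1 The Validating Model

We need a rich class of statistics whose sample averages are uniformly accurate. We use a kernel mean embedding (see Gretton et al. 2012). In the Hilbert space $\mathbb H=\mathbb R\oplus L^2(\mathbb R)$, put

$$\Phi(x)=\Big(1,\ v\mapsto\sqrt{1+v^2}\,\big(\mathbb I_{\{0<v\le\log x\}}-\mathbb I_{\{\log x<v\le0\}}\big)\Big).$$

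Then $\|\Phi(x)\|^2=1+|\log x|+|\log x|^3/3\le M(x^2+x^{-\alpha})$ for a constant $M$ that depends only on $\alpha$. Let $\Phi_n(\boldsymbol x)=\Phi(x_1)\otimes\dots\otimes\Phi(x_n)$. Each $a\in\mathbb H^{\otimes n}$ defines a statistic, whose mean and sample average are

$$a[F]=\mathsf E_F\langle a,\Phi_n(\boldsymbol X)\rangle,\qquad \hat a=\frac1k\sum_{j=1}^k\langle a,\Phi_n(\boldsymbol X_j)\rangle .$$

Let $\Delta$ be the distance between $k^{-1}\sum_j\Phi_n(\boldsymbol X_j)$ and its expectation. Independence gives $\mathsf E\Delta^2\le(MB)^n/k$. Hence, for every $G$ and $a$,

$$\Big|\hat a-\int a[F]\,dG\Big|\le\|a\|\Delta,\qquad \mathsf E\Delta\le\sigma:=(MB)^{n/2}k^{-1/2}.\tag{1}$$

Fix a tolerance $\epsilon\in(0,1]$. If $\epsilon<\sigma$, the procedure returns $y^c$. Otherwise, set $K=\sqrt{\epsilon/\sigma}$ and score each rule by its best certificates:

$$\hat L(y)=\sup\{\hat a:\ \|a\|\le K,\ a[F]\le g_y(F)\ \text{for all }F\in\mathcal F\},$$

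$$\hat U(y)=\inf\{\hat b:\ \|b\|\le K,\ b[F]\ge g_y^-(F)\ \text{for all }F\in\mathcal F\}.$$

The scores are $-\infty$ and $+\infty$, respectively, if no certificate exists. The *validating model* is

$$\max\big\{\hat L(y):\ \hat U(y)\le\epsilon-K\sigma\big\}.\tag{2}$$

Zero certificates show that $y^c$ is feasible and that $\hat L(y^c)\ge0$.

To make the selection measurable, fix a countable list $\mathcal D_0\subset\mathcal D$ that contains $y^c$ and whose gain functions are uniformly dense in $\{g_y:y\in\mathcal D\}$. Such a list exists because $C(\mathcal F)$ is separable. The **certified co-learning solution** $\hat y_\epsilon$ is the first feasible rule on the list whose objective is within $\sigma$ of the supremum of (2) over the list.

### 4.2 Performance at an Arbitrary Population

The data reveal $G$ only up to the relation $\sim$. The relevant value is therefore

$$V_\epsilon(G)=\sup\Big\{\min_{G'\sim G}\mathrm{Gain}(y,G'):\ y\in\mathcal D,\ \max_{G'\sim G}\mathrm{Harm}(y,G')\le\epsilon\Big\}.$$

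**Theorem 1 (Safety and Optimality Without Structure)** *Let $\epsilon\in(0,1]$.*

*i) For every $k$, the solution $\hat y_\epsilon$ is $\epsilon$-safe.*

*ii) For every $G$, $\ \liminf_{k\to\infty}\mathsf E\,\mathrm{Gain}(\hat y_\epsilon,G)\ge V_\epsilon(G)$.*

*iii) For every $G$ and $k$, any $\epsilon$-safe procedure $\tilde y$ with values in $\mathcal D$ satisfies $\inf_{G'\sim G}\mathsf E\,\mathrm{Gain}(\tilde y,G')\le V_\epsilon(G)$.*

Safety alone is easy, since $y^c$ is safe. The substantive question is how small $\epsilon$ can be before the gain from pooling is lost.

## 5 Co-Learning Across Similar Families

### 5.1 What $2r+2$ Observations Reveal

A *polynomial of degree at most $j$* is a finite linear combination of functions $F\mapsto\prod_{i=1}^j\int f_i\,dF$, where the $f_i$ are test functions. Such a polynomial has an unbiased estimator based on $j$ observations.

For intuition, take one scale family. Write $\varphi_F(t)=\int x^{\mathrm it}dF$, and let $\varphi$ be this transform for the common shape. Rescaling by $\theta$ multiplies the transform by $\theta^{\mathrm it}$. Therefore

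$$q(F)=\varphi(s+t)\varphi_F(s)\varphi_F(t)-\varphi(s)\varphi(t)\varphi_F(s+t)$$

vanishes on the whole family. The polynomial $|q|^2$ is nonnegative and has degree four. If its population average is small, few systems can violate the identity by much.

Multiplying such identities for $r$ families would require $4r$ observations. The next lemma shows that $2r+2$ are enough, whatever the shapes.

**Lemma 1 (Identities for $r$ Families)** *Let $S$ be an $r$-family structure.*

*i) For every $F\in\mathcal F\setminus S$, some polynomial of degree at most $r+1$ vanishes on $S$ but not at $F$. In particular, $S$ is closed.*

*ii) Distinct populations on $S$ give distinct laws for $r$ observations.*

Part (ii) is identification when the structure is assumed. The following general statement removes that assumption. Its proof follows the flat-extension idea of Curto and Fialkow (1996).

**Proposition 1 (Uniqueness Among All Populations)** *Let $S\subset\mathcal F$ be closed, and suppose that distinct populations on $S$ give distinct laws for $j$ observations. If $n\ge2j+2$ and $G$ is a population on $S$, then $G'\sim G$ implies $G'=G$.*

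At such a $G$, Theorem 1 says that certified co-learning asymptotically matches a decision maker who knows $G$ and obeys the same harm tolerance.

### 5.2 The Price of Heterogeneity

From here on, let

$$m=\Big\lfloor\frac{n}{2r+2}\Big\rfloor .$$

**Theorem 2 (Sufficient Tolerance)** *Let $S$ be an $r$-family structure, let $G_0$ be a population on $S$, and let $n\ge2r+2$. For every $\eta>0$ there is a constant $C$, independent of $k$, $\rho$ and $\epsilon$, with the following property. If*

$$C\big(\rho^{2m}+k^{-1/2}\big)\le\epsilon\le1,$$

*then every population $G$ that is $\rho$-close to $G_0$ satisfies*

$$\mathsf E\,\mathrm{Gain}(\hat y_\epsilon,G)\ge V^*(G_0,S)-\eta .$$

The exponent comes from Lemma 1. A sum of squared identities uses $2r+2$ observations. It is $O(\rho^2)$ near $S$, and it is bounded away from zero on the distributions that the oracle's rule would harm. With $n$ observations, we can raise it to the power $m$.

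The proof uses closeness only through $\mathsf E\,d(F,F')^{2m}\le\rho^{2m}$. A fraction $w$ of arbitrary outliers therefore adds $O(w)$ to the required tolerance.

**Corollary 1 (Parametric ODA Without Assuming a Common Shape)** *Consider newsvendor systems with $n\ge4$, $\mathcal D=\mathcal H$, $k\ge2$ and $\epsilon=k^{-1/2}\log k$. The expected harm of $\hat y_\epsilon$ is at most $k^{-1/2}\log k$ at every population. If the demands have the form $\Theta Z$ for a common $Z$, then for every $\theta>0$ the expected profit of $\hat y_\epsilon$ under demand $\theta Z$ converges, as $k\to\infty$, to that of the parametric ODA solution based on $n$ observations.*

## 6 The Limits of Co-Learning

The next theorem applies to every procedure, including those that know $G_0$ and use rules outside $\mathcal D$. We set $\rho^0=1$, also when $\rho=0$.

**Theorem 3 (Unavoidable Harm)** *Consider newsvendor systems with any $0<c<p$, $n\ge2$ and $r\ge1$. Let $y^c$ be any order statistic, and let $\mathcal D\supset\mathcal H$. For every $\beta\in(0,1]$ there exist a structure $S$ of $r$ scale families with positive densities, a population $G_0$ on $S$ with $V^*(G_0,S)>0$, and constants $c_0,\rho_0>0$ such that the following holds for all $k\ge1$ and $\rho\in[0,\rho_0]$. If a procedure $\hat y$ satisfies*

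$$\mathsf E\,\mathrm{Gain}(\hat y,G)\ge\beta\,V^*(G_0,S)\quad\text{for every }G\text{ that is }\rho\text{-close to }G_0,$$

*then some population $G'$ has*

$$\mathsf E\,\mathrm{Harm}(\hat y,G')\ge c_0\big(\rho^{2m}+k^{-1/2}\big).$$

The population $G'$ need not be $\rho$-close to $G_0$. It only generates data that look as if it were. The bound is thus the cost of having to learn similarity from the data.

Theorems 2 and 3 together give the worst-case order of the smallest tolerance at which the gain from pooling can be collected:

| Observations per system | One scale family | Two scale families |
|---|---|---|
| 2 or 3 | constant | constant |
| 4 or 5 | $\rho^2+k^{-1/2}$ | constant |
| 6 or 7 | $\rho^2+k^{-1/2}$ | $\rho^2+k^{-1/2}$ |
| 8 to 11 | $\rho^4+k^{-1/2}$ | $\rho^2+k^{-1/2}$ |

This order is insensitive to two modeling choices.

First, Theorem 2 needs closeness only in the weak distance $d$, while the perturbations used for Theorem 3 are of order $\rho$ in total variation. Every similarity measure between these two gives the same answer.

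Second, one may define harm as the *fraction* $G\{g_y<0\}$ of systems made worse off, and replace $g_y^-$ by $\mathbb I_{\{g_y<0\}}$ in $\hat U$. Theorems 1(i), 2 and 3 then hold with the same proofs.

## 7 Concluding Remarks

A guarantee for individual systems does not require the firm to know how its systems are related. With $2r+2$ observations per system, the pooled data can certify an $r$-family structure against arbitrary alternatives. When the structure is only approximate, the worst-case price of using it has order $\rho^{2\lfloor n/(2r+2)\rfloor}+k^{-1/2}$.

Three limitations remain. The constant in Theorem 2 comes from compactness, and we do not quantify its dependence on $\eta$, $n$ or the shapes. Theorem 3 is a worst-case statement, so particular populations may need fewer observations. Finally, the validating model has infinitely many variables and constraints, and we do not give an efficient algorithm for it. Restricting attention to a tractable set of valid certificates preserves safety, which offers a starting point for implementation.

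## Appendix: Proofs

### A.1 Preliminaries

We use four elementary facts.

- Polynomials are Lipschitz on $(\mathcal F,d)$. The real ones are dense in $C(\mathcal F)$ by the Stone–Weierstrass theorem.
- We have $G'\sim G$ if and only if $G$ and $G'$ give the same integral to every polynomial of degree at most $n$.
- A real test function satisfies $f(x)=\langle w_f,\Phi(x)\rangle$, where $w_f=\big(f(1),\ v\mapsto(1+v^2)^{-1/2}\tfrac{d}{dv}f(e^v)\big)\in\mathbb H$. Taking tensor products, every real polynomial of degree at most $n$ equals $a[\cdot]$ for some $a\in\mathbb H^{\otimes n}$.
- By concavity of $\psi$,

$$g_{y^c+t(y-y^c)}\ge t\,g_y\quad\text{for }t\in[0,1].\tag{3}$$

**Lemma A1** *Let $\epsilon\ge\sigma$ and $y\in\mathcal D_0$. Suppose that $a$ and $b$ have norms at most $R\le K$, that $a[\cdot]\le g_y$ and $b[\cdot]\ge g_y^-$, and that $\xi:=\epsilon-K\sigma-\int b[F]\,dG>0$. Then*

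$$\mathsf E\,\mathrm{Gain}(\hat y_\epsilon,G)\ge\int a[F]\,dG-\bar gR\sigma/\xi-3K\sigma .$$

*Proof.* Let $A=\int a[F]\,dG$, so that $A\le\bar g$. If $R\Delta\le\xi$, then (1) makes $y$ feasible in (2), and $\hat L(\hat y_\epsilon)\ge A-R\Delta-\sigma$. The opposite event has probability at most $R\sigma/\xi$. On that event, comparison with $y^c$ gives $\hat L(\hat y_\epsilon)\ge-\sigma\ge A-\bar g-\sigma$. In both cases, (1) gives $\mathrm{Gain}(\hat y_\epsilon,G)\ge\hat L(\hat y_\epsilon)-K\Delta$. Take expectations and use $K\ge\max\{R,1\}$. ∎

The next lemma is the usual duality for moment problems (see Karlin and Studden 1966).

**Lemma A2** *For $h\in C(\mathcal F)$,*

$$\max_{G'\sim G}\int h\,dG'=\inf\Big\{\int q\,dG:\ q\ge h,\ q\text{ a real polynomial of degree at most }n\Big\}.$$

*Proof.* Call the right side $\mathcal N(h)$. Clearly $\int h\,dG'\le\mathcal N(h)$ when $G'\sim G$. The functional $\mathcal N$ is finite and sublinear on $C(\mathcal F)$. By the Hahn–Banach theorem, there is a linear functional $\mathcal L\le\mathcal N$ with $\mathcal L(h)=\mathcal N(h)$.

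Since $\mathcal N\le0$ on nonpositive functions, $\mathcal L$ is positive. For a polynomial $q$ of degree at most $n$, we have $\mathcal N(\pm q)=\pm\int q\,dG$, so $\mathcal L(q)=\int q\,dG$. The Riesz representation theorem identifies $\mathcal L$ with a population $G'\sim G$. ∎

### A.2 Proof of Theorem 1

i) The case $\epsilon<\sigma$ is trivial. Otherwise, (1) and (2) give

$$\mathrm{Harm}(\hat y_\epsilon,G)\le\hat U(\hat y_\epsilon)+K\Delta\le\epsilon-K\sigma+K\Delta.$$

Take expectations.

ii) Fix $\eta>0$. Shrink a nearly optimal rule slightly using (3), and then approximate it from $\mathcal D_0$. This gives $y\in\mathcal D_0$ with

$$\max_{G'\sim G}\mathrm{Harm}(y,G')<\epsilon,\qquad\min_{G'\sim G}\mathrm{Gain}(y,G')>V_\epsilon(G)-\eta .$$

Apply Lemma A2 to $g_y^-$ and to $-g_y$. It yields certificates $b$ and $a$, independent of $k$, with $\int b[F]\,dG<\epsilon$ and $\int a[F]\,dG>V_\epsilon(G)-\eta$. As $k\to\infty$, we have $K\to\infty$ and $K\sigma\to0$. Apply Lemma A1 and then let $\eta\to0$.

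iii) The law of $\tilde y$ is the same under every $G'\sim G$. Let $v$ be the infimum in the statement, and fix $\eta>0$. Replace $\tilde y$ by $y^c$ whenever $\|g_{\tilde y}\|_\infty$ exceeds a threshold, chosen so that this happens with probability at most $\eta/\bar g$. This does not increase harm, and it lowers expected gain by at most $\eta$.

Now $g_{\tilde y}$ is a bounded random element of the separable Banach space $C(\mathcal F)$. By the law of large numbers in that space and concavity of $\psi$, some average $y\in\mathcal D$ of finitely many realizations of $\tilde y$ satisfies $g_y\ge\mathsf Eg_{\tilde y}-\eta$ on $\mathcal F$.

At every $G'\sim G$, this rule has gain at least $v-2\eta$. By Jensen's inequality, its harm is at most $\epsilon+\eta$. Using (3) with $t=\epsilon/(\epsilon+\eta)$ gives $V_\epsilon(G)\ge t(v-2\eta)$. Let $\eta\to0$. ∎

### A.3 Proof of Lemma 1

Products and quotients of vectors are taken coordinatewise.

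**Lemma A3** *Let $\varphi_1,\dots,\varphi_J$ be real-analytic characteristic functions of laws on $\mathbb R$, no two of which are translates. Put $u=(\varphi_1,\dots,\varphi_J)$. For all but countably many $s\in\mathbb R$, the vectors $u(t_1)\cdots u(t_J)$ with $t_1+\dots+t_J=s$ span $\mathbb C^J$.*

*Proof.* Let $E_j(s)$ be the span of the products of $j$ factors whose arguments sum to $s$, and let $\delta_j=\max_s\dim E_j(s)$. Then $\delta_1=1$. Since $u(0)=(1,\dots,1)$, we have $u(s)\in E_j(s)\subset E_{j+1}(s)$.

For fixed $j$, call $s$ *good* if $\dim E_j(s)=\delta_j$ and $u(s)$ has no zero coordinate. All but countably many $s$ are good. To see this, take $\delta_j$ independent products at some $s_0$, and add $s-s_0$ to the last argument of each. A minor that is nonzero at $s_0$ is analytic in $s$, so it has countably many zeros. The same holds for each $\varphi_l$.

It therefore suffices to show that $\delta_{j+1}=\delta_j$ implies $\delta_j=J$, for then $\delta_J=J$. Suppose that $\delta_{j+1}=\delta_j$. If $s$ and $s+t$ are good and $u(t)$ has no zero coordinate, then $u(t)E_j(s)\subset E_{j+1}(s+t)=E_j(s+t)$. Comparing dimensions gives

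$$u(t)E_j(s)=E_j(s+t).\tag{4}$$

For $(t,t')$ in a small square around the origin, define $w=u(t)u(t')/u(t+t')$. Suppose that coordinates $l\ne l'$ of $w$ agreed throughout the square. Then $\chi=\varphi_l/\varphi_{l'}$ would satisfy $\chi(t+t')=\chi(t)\chi(t')$. Differentiating at $t'=0$ would give $\chi(t)=e^{\mathrm i\theta t}$ near zero, where $\theta$ is the difference of the two means. By analyticity, the two laws would be translates, which is excluded.

Since $w$ is analytic, each pair of its coordinates thus agrees only on a null set. Fix $(t,t')$ at which all coordinates of $w$ are distinct, and choose $s$ so that $s$, $s+t$ and $s+t+t'$ are good. By (4),

$$u(t')u(t)E_j(s)=E_j(s+t+t')=u(t+t')E_j(s).$$

Hence $wE_j(s)=E_j(s)$. The space $E_j(s)$ therefore contains $u(s),wu(s),\dots,w^{J-1}u(s)$. These vectors are independent by the Vandermonde determinant, so $\delta_j=J$. ∎

We now prove Lemma 1. Put $\varphi_F(t)=\int e^{\mathrm itT(x)}dF$. For fixed $t$, this is a polynomial of degree one in $F$. For fixed $F\in\mathcal F$, it is analytic in $t$, because $|T(x)|$ grows at most linearly in $|\log x|$ and so $|T(X)|$ has an exponential moment. Discard repeated families, and let $\varphi_1,\dots,\varphi_J$ with $J\le r$ be the transforms of the remaining representatives.

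i) Given $F\notin S$, append $\varphi_{J+1}=\varphi_F$ and apply Lemma A3 to these $J+1$ functions. We obtain a number $s$, finitely many coefficients $z_h$, and arguments with $\sum_it_{hi}=s$ for each $h$, such that

$$\sum_hz_h\prod_{i=1}^{J+1}u(t_{hi})=(0,\dots,0,1).$$

The polynomial $q(F')=\sum_hz_h\prod_i\varphi_{F'}(t_{hi})$ equals one at $F$ and zero at the $J$ representatives. Translating the law of $T(X)$ by $\theta$ multiplies $q$ by $e^{\mathrm i\theta s}$. Hence $q$ vanishes on $S$.

ii) Since $T$ is injective, a population $G$ on $S$ is specified by finite measures $\nu_1,\dots,\nu_J$, where $\nu_l$ records the translations within family $l$. If $t_1+\dots+t_J=s$, then

$$\int\prod_{i=1}^J\varphi_F(t_i)\,dG=\sum_{l=1}^J\Big(\int e^{\mathrm i\theta s}d\nu_l(\theta)\Big)\prod_{i=1}^J\varphi_l(t_i).$$

The law of $r$ observations determines the left side. By Lemma A3, it determines the Fourier transform of each $\nu_l$ outside a countable set, and hence everywhere by continuity. ∎

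### A.4 Proof of Proposition 1

Consider a signed measure on $S$ that annihilates all polynomials of degree at most $j$. It has total mass zero, so it is a multiple of the difference of two populations on $S$. By hypothesis, it must vanish. The Hahn–Banach theorem then shows that the real polynomials of degree at most $j$ are dense in $C(S)$.

Let $G'\sim G$, and let $\mathcal M$ be the closure of these polynomials in $L^2(G+G')$. If $q$ and $q'$ are real polynomials of degrees at most $j+1$ and $j$, then $(q-q')^2$ has degree at most $n$. Therefore

$$\int(q-q')^2\,d(G+G')=2\int(q-q')^2\,dG .$$

The right side can be made arbitrarily small by the choice of $q'$. Thus $\mathcal M$ contains every real polynomial of degree at most $j+1$.

For a real test function $f$, multiplication by $\int f\,dF$ is a bounded operator on $L^2(G+G')$. It maps polynomials of degree at most $j$ into $\mathcal M$, so it maps $\mathcal M$ into itself. By induction, $\mathcal M$ contains every real polynomial. The measures $G$ and $G'$ give the same integral to each element of $\mathcal M$, and polynomials are dense in $C(\mathcal F)$. Hence $G'=G$. ∎

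### A.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Write $V^*=V^*(G_0,S)$. The condition on $\epsilon$ gives

$$K^2\ge C(MB)^{-n/2},\qquad K\sigma=\epsilon/K\le1/K,\qquad\rho\le C^{-1/(2m)}.\tag{5}$$

If $V^*=0$, take $C$ large and apply Lemma A1 with $y=y^c$ and $a=b=0$.

Suppose now that $V^*>0$. Since $S$ is compact, we can choose $y\in\mathcal D_0$ with $g_y>0$ on $S$ and $\mathrm{Gain}(y,G_0)>V^*-\eta/2$.

*The gain certificate.* By Lemma 1 and Proposition 1, the only population equivalent to $G_0$ is $G_0$ itself. Lemma A2, applied to $-g_y$, gives a polynomial $a[\cdot]\le g_y$ of degree at most $n$ with $\int a[F]\,dG_0>V^*-\eta/2$.

*The harm certificate.* The set $\{g_y\le0\}$ is compact and disjoint from $S$. By Lemma 1(i) and a finite subcover, there are finitely many polynomials $q_h$ of degree at most $r+1$ that vanish on $S$ and have no common zero in $\{g_y\le0\}$. Put

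$$b[F]=C_0\Big(\sum_h|q_h(F)|^2\Big)^m .$$

This is a nonnegative polynomial of degree at most $m(2r+2)\le n$. For large $C_0$, it exceeds $\max\{1,g_y^-\}$ on $\{g_y\le0\}$. Hence $b[\cdot]\ge g_y^-$ everywhere.

*Conclusion.* The certificates do not depend on $k$, $\rho$ or $\epsilon$. Let $R$ bound their norms. Polynomials are Lipschitz and each $q_h$ vanishes on $S$. So there is a constant $C_1$ such that every $G$ that is $\rho$-close to $G_0$ satisfies

$$\int b[F]\,dG\le C_1\rho^{2m},\qquad\int a[F]\,dG\ge V^*-\eta/2-C_1\rho .$$

For large $C$, we have $K\ge\max\{R,4\}$ and $C_1\rho^{2m}\le\epsilon/4$. Then $\xi\ge\epsilon/2$ in Lemma A1, which yields

$$\mathsf E\,\mathrm{Gain}(\hat y_\epsilon,G)\ge V^*-\eta/2-C_1\rho-2\bar gR/K^2-3/K .$$

By (5), the last three terms total at most $\eta/2$ when $C$ is large. ∎

*Proof of Corollary 1.* The bound on harm is Theorem 1(i). Under demand $\theta Z$, a homogeneous rule has gain $\theta\gamma(y)$, where $\gamma(y)$ does not depend on $\theta$. Let $\gamma^*\ge0$ be the supremum of $\gamma$ over all measurable homogeneous rules. This is the parametric ODA value, since by concavity, averaging a rule over permutations of the sample does not lower its profit.

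Write such a rule as $y(\boldsymbol x)=\bar x\,v(\boldsymbol x/\bar x)$, where $\bar x$ is the sample mean. If $\gamma(y)>-\infty$, then $\mathsf Ey(\boldsymbol Z)<\infty$. Thus $v$ is integrable for the finite measure $A\mapsto\mathsf E[\bar Z\,\mathbb I_{\{\boldsymbol Z/\bar Z\in A\}}]$. Nonnegative bounded continuous functions approximate $v$ in the corresponding $L^1$ norm, and $\gamma$ is $p$-Lipschitz in that norm.

It follows that $\sup_{\mathcal H}\gamma=\gamma^*$ and $V^*=\gamma^*\mathsf E\Theta$. Theorem 2 with $r=1$ and $\rho=0$ now gives $\mathsf E\gamma(\hat y_\epsilon)\to\gamma^*$. ∎

### A.6 Proof of Theorem 3

We construct a segment of distributions whose endpoints belong to one scale family. Any rule that gains much near one endpoint must harm one of two interior points. We then hide those two points in the population.

**Step 1: Two-point demands.** Let $y^c$ be the $i$th smallest observation.

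- If $i\ge2$, set $\lambda=2$, $\ell=n-i+1$, $t^*=c/p$, and let $y^\circ$ be the sample minimum.
- If $i=1$, set $\lambda=1/2$, $\ell=1$, $t^*=1-c/p$, and let $y^\circ$ be the sample maximum.

For $\boldsymbol v\in\{1,\lambda\}^n$, let $N$ count the entries equal to $\lambda$. In both cases, $1\le\ell\le n-1$. The rule $y^c$ orders $\lambda$ exactly when $N\ge\ell$, and the rule $y^\circ\in\mathcal H$ orders $\lambda$ exactly when $N=n$.

Let $\Pi_t$ put mass $1-t$ at $1$ and mass $t$ at $\lambda$. The expected profit $\phi_t(y)$ under $\Pi_t$ is concave and piecewise linear, and

$$\phi_t(1)-\phi_t(\lambda)=p(t^*-t)|\lambda-1|.\tag{6}$$

Its unique maximizer is $1$ if $t<t^*$ and $\lambda$ if $t>t^*$.

Fix $0<t_-<t^*<t_+<1$. The likelihood ratio of $t_+$ to $t_-$ is strictly increasing in $N$. We can therefore choose a prior $\Lambda$ on $\{t_-,t_+\}$ whose posterior mean is below $t^*$ when $N<\ell$ and above $t^*$ when $N\ge\ell$.

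Under this prior, $y^c(\boldsymbol v)$ is the unique Bayes action at every $\boldsymbol v$, and the posterior profit falls at least linearly away from it. For a randomized rule $\tilde y$, let $\tilde g$ denote its gain over $y^c$, and put

$$D=\max_{\boldsymbol v\in\{1,\lambda\}^n}\mathsf E\min\{|\tilde y(\boldsymbol v)-y^c(\boldsymbol v)|,1\}\in[0,1].$$

Every $\boldsymbol v$ has positive probability under the prior. Hence there is $c_1>0$, depending only on the choices above, such that

$$\int\tilde g(\Pi_t)\,d\Lambda(t)\le-c_1D.\tag{7}$$

Set $\zeta=\beta t^*/80$. Choose $\kappa\in(0,t^*/2]$ so that $(1-\kappa)^{n+1}\ge1/2$ and $8p(n+1)\kappa\le c_1\zeta/16$. Let $\pi=\Pr\{N\ge\ell\}$ under $\Pi_\kappa$.

Under $\Pi_\kappa$, the candidate's order is optimal when $N<\ell$. When $N\ge\ell$, ordering $z$ instead gains at most $p\min\{|z-\lambda|,1\}$, by (6) and the Lipschitz bound. Also, $\kappa\le1/2$ gives $\Pr\{N=n\}\le\Pr\{N=\ell\}$, so $\Pr\{\ell\le N<n\}\ge\pi/2$. Together with (6), these facts give

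$$\tilde g(\Pi_\kappa)\le p\pi D,\qquad g_{y^\circ}(\Pi_\kappa)\ge p\pi t^*/8.\tag{8}$$

**Step 2: A segment of densities.** Let $Q_t$ be the law of the product of independent draws from $\Pi_t$ and $\Pi_\kappa$. Let $F_t$ be the law of a draw from $Q_t$ multiplied by an independent $W$, where $\log W$ has the centered Laplace distribution with scale $s$. Then $F_t=(1-t)F_0+tF_1$, and $F_1$ is $F_0$ rescaled by $\lambda$.

The distributions $F_0$ and $F_1$ have positive densities whose ratio lies in $[2^{-1/s},2^{1/s}]$. Each $Q_t$ is supported in $[1/4,4]$, where $x^2+x^{-\alpha}\le17$. So for small $s$, the moment in Assumption 2 is at most $18$ under $F_0$ and $F_1$. It follows that $(1-t)F_0+tF_1$ still defines a member $F_t$ of $\mathcal F$ for all $t$ in an interval $I=[-\delta,1+\delta]$, where $\delta>0$ depends on $s$.

Given any rule $y$, define the randomized rule $\tilde y(\boldsymbol v)=y(v_1W_1,\dots,v_nW_n)$, where the $W_j$ are i.i.d. copies of $W$. Write $D(y)$ for its value of $D$. The profit is $p$-Lipschitz in each argument, and $y^c$ is $1$-Lipschitz in the maximum norm. Therefore, for $t\in[0,1]$,

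$$g_y(F_t)\le\tilde g(Q_t)+e_s,\qquad e_s:=4p(n+2)\,\mathsf E|W-1|,$$

and $e_s\to0$ as $s\to0$.

Under $Q_t$, the realized profit of any order exceeds that of $y^c$ by at most $8p$. Condition on whether all $n+1$ draws from $\Pi_\kappa$ equal one, and use (7). If $e_s\le c_1\zeta/16$, we obtain

$$\int g_y(F_t)\,d\Lambda(t)\le-\frac{c_1}{2}D(y)+\frac{c_1\zeta}{8}.\tag{9}$$

Conditioning instead on whether all draws from $\Pi_t$ equal one, and using (8), we obtain

$$g_y(F_t)\le p\pi D(y)+8p(n+1)t+e_s,\qquad t\in[0,1].\tag{10}$$

**Step 3: The structured population.** Take points $0=t_1<\dots<t_r<t_{r+1}=1$ and a probability $\nu_0$ that gives each of them positive mass. Let $\bar t$ be its mean. Let $G_0$ be the law of $F_t$ when $t$ is drawn from $\nu_0$. Since $F_1$ is a rescaling of $F_0$, this population lies on the structure $S$ formed by the $r$ scale families of $F_{t_1},\dots,F_{t_r}$.

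As $(s,t)\to0$, we have $F_t\to\Pi_\kappa$ in $\mathcal F$. By (8) and continuity of $g_{y^\circ}$, we may take $s$, $t_r$, $\nu_0\{1\}\le1/2$ and $\rho_0\in(0,1]$ so small that $e_s\le c_1\zeta/16$ and

$$g_{y^\circ}(F_{t_j})\ge p\pi t^*/10\ \ \text{for }j\le r,\qquad 8p(n+1)(\bar t+\rho_0)+e_s\le2p\pi\zeta .$$

By homogeneity, $g_{y^\circ}>0$ on $S$. Hence $V^*(G_0,S)\ge p\pi t^*/20$, and so $\beta V^*(G_0,S)\ge4p\pi\zeta$.

For $\rho\le\rho_0$, let $\nu_\rho$ be the law of $t+\frac\rho2(u-t)$, where $t$ is drawn from $\nu_0$ and $u$ is independent and uniform on $[0,1]$. Let $G_\rho$ be the corresponding population. It is $\rho$-close to $G_0$, because $d(F_t,F_{t'})\le2|t-t'|$. The mean of $\nu_\rho$ is at most $\bar t+\rho_0$. The hypothesis of the theorem and (10) therefore imply

$$\mathsf ED(\hat y)\ge2\zeta\quad\text{under }G_\rho .$$

Now suppose that a population $G'$ draws $t$ from a law $\nu'\ge w\Lambda$ on $I$. Suppose also that its $k$ samples are within total variation distance $\zeta$ of those from $G_\rho$. Under $G'$, we then have $\mathsf ED(\hat y)\ge\zeta$, and so $\Pr\{D(\hat y)\ge\zeta/2\}\ge\zeta/2$.

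On that event, the right side of (9) is at most $-c_1\zeta/8$. In particular, at least one of $F_{t_-}$ and $F_{t_+}$ is harmed. Consequently,

$$\mathsf E\,\mathrm{Harm}(\hat y,G')\ge w\,c_1\zeta^2/16.\tag{11}$$

It remains to construct two such populations, one with $w$ of order $\rho^{2m}$ and one with $w$ of order $k^{-1/2}$.

**Step 4: Hiding behind heterogeneity.** Let $P$ be a univariate polynomial of degree at most $n$ that is nonnegative on $I$. For polynomials of bounded degree, the $L^1[0,1]$ norm is equivalent to the sum of the absolute derivatives of all orders at any fixed point. Apply this to each map $u\mapsto P(t_j+\frac\rho2(u-t_j))$ at the point $u=t_j$. Since $\rho\le1$, we obtain a constant $c_2>0$, independent of $P$ and $\rho$, with

$$\int P\,d\nu_\rho\ge c_2\,\rho^{2m}\sum_{j=1}^{r+1}\sum_{l=0}^{2m}|P^{(l)}(t_j)| .$$

Suppose that the double sum is zero. Each $t_j$ is interior to $I$, and an interior zero of a nonzero nonnegative polynomial has even multiplicity. A nonzero $P$ would thus have at least $(r+1)(2m+2)>n$ zeros, counted with multiplicity. Hence $P=0$.

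The nonnegative polynomials of degree at most $n$ with $\max_IP=1$ form a compact set. So the double sum is at least $c_3\max_IP$ for some $c_3>0$.

Put $w=c_2c_3\rho^{2m}$. The functional $P\mapsto\int P\,d\nu_\rho-w\int P\,d\Lambda$ is then positive on the polynomials of degree at most $n$, a space that contains the constants. By the Riesz extension and representation theorems, it is integration against a measure $\mu\ge0$ on $I$.

Thus $\nu'=\mu+w\Lambda$ is a probability with the same moments as $\nu_\rho$ up to order $n$. Since $F_t^{\otimes n}$ is a polynomial in $t$ of degree at most $n$, the resulting population satisfies $G'\sim G_\rho$. So (11) holds with $w=c_2c_3\rho^{2m}$.

**Step 5: Hiding behind sampling error.** For $t\in[0,1]$, the laws $F_t^{\otimes n}$ have mutual density ratios at most $\Gamma=2^{n/s}$. Take

$$\nu'=(1-w)\nu_\rho+w\Lambda,\qquad w=\frac{\zeta}{\Gamma\sqrt k}.$$

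The $\chi^2$-divergence of $P_{G'}$ from $P_{G_\rho}$ is at most $w^2\Gamma^2=\zeta^2/k$. For $k$ independent samples, it is at most $e^{\zeta^2}-1\le4\zeta^2$. The total variation distance is therefore at most $\zeta$, and (11) holds with this $w$.

The larger of the bounds from Steps 4 and 5 is at least $c_0(\rho^{2m}+k^{-1/2})$, for a constant $c_0>0$ independent of $k$ and $\rho$. ∎
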